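\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\mM}{\mathbf{M}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mY}{\mathbf{Y}}
\newcommand{\hM}{\widehat{\mathbf{M}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\suc}{\mathrm{succ}}

\begin{document}

\title{Matrix Completion in Group Testing:\\ Short Proofs and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Non-adaptive group testing finds defective items from pooled tests described by a binary measurement matrix. When entries of this matrix are erased, one can try to restore them from known inputs and their outcomes. Tran and Bui stated two main bounds for this problem. One concerns the expected number of distinct constraints on the erased entries. The other concerns the probability of decoding correctly with the restored matrix.

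We prove the first bound in full, and sharpen it, by comparing a convex function with a chord. The second bound is false in its stated generality. It does hold for deterministic recovery algorithms with at least three defectives, but there its right-hand side is zero. We prove a bound of the same form that is strictly positive and covers COMP, DD, SCOMP and SSS for every number of defectives. The proof identifies the entries that the samples cannot determine and applies Jensen's inequality once.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In group testing~\cite{dorfman}, items are tested in pools, and a pool is positive exactly when it contains a defective item. Decoding normally assumes that the pools are known. Tran and Bui~\cite{TB} introduced \emph{matrix completion in group testing} (MCGT), in which the pools are partly unknown and must be learned from examples.

The model is as follows. Fix integers $1\le d<n$, $t\ge1$ and $1\le s\le N:=\binom nd$, and probabilities $p,q\in(0,1)$. The measurement matrix $\mM=(m_{ij})\in\{0,1\}^{t\times n}$ has independent Bernoulli$(p)$ entries. Erasing each entry independently with probability $q$ gives the missing matrix $\mG$. Independently of these, the \emph{samples} $\cS_1,\dots,\cS_s$ are $d$-subsets of $[n]$ drawn uniformly without replacement. Their indicator vectors are the columns of $\mX$. We observe $\mG$, $\mX$ and the Boolean product
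\[
\mY=\mM\odot\mX,\qquad y_{ik}=\bigvee_{j\in\cS_k}m_{ij},
\]
and we wish to recover $\mM$.

\subsection{Motivation}

The method of~\cite{TB} treats the erased entries as the items of a new group testing problem, whose design is the \emph{converted missing matrix} $\Gamma$. Two theorems about this method are called main results there, and we treat both. The notation is completed in Sections~\ref{sec:notation} and~\ref{sec:construction}.

The first~\cite[Theorem 4]{TB} bounds the number $h$ of rows of $\Gamma$. Put $a=(1-p)(1-q)$ and $b=1-p+pq$. In closed form, the theorem says that for $n>(d+1)^2$,
\begin{equation}
s(b^d-a^d)\left[1-\frac{s-1}{2d}\cdot\frac{a^2}{b-a^2}\right]\le\frac{\bbE[h]}{t}\le s(b^d-a^d).
\label{eq:TBrows}
\end{equation}

The second~\cite[Theorem 6]{TB} concerns any two algorithms $\cA$ and $\cB$ with success guarantees $\Theta$ and $\bar\Theta$ on Bernoulli designs. The matrix is restored with $\cA$ and then used by $\cB$. The assertion is that, over $\hat r$ rounds,
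\begin{equation}
\Pr(\suc)\ge1-\bigl(1-\theta^{\,t}\,\bar\Theta(n,t,d,p)\bigr)^{\hat r},
\qquad
\theta:=\min_{(\sigma,\bar\varphi,\varphi)\in\cK}\Theta(\sigma,s,\bar\varphi,\nu_\varphi),
\label{eq:TBsucc}
\end{equation}
where $\nu_\varphi=\binom{n-\varphi-1}{d-1}/N$ and $\cK=\{(\sigma,\bar\varphi,\varphi)\in[n]^3:\bar\varphi\le\sigma,\ \sigma+\varphi\le n\}$.

The proof of~\eqref{eq:TBrows} in~\cite{TB} passes through an exact inclusion--exclusion formula, two monotonicity lemmas and Chebyshev's sum inequality. The argument for~\eqref{eq:TBsucc} splits $\Gamma$ into blocks and treats them as independent Bernoulli designs. We look for direct arguments that need none of these steps.

\subsection{Related work}

\subsubsection{Group testing}
The COMP algorithm was analyzed by Chan \emph{et al.}~\cite{chan}, and DD, SCOMP and SSS by Aldridge, Baldassini and Johnson~\cite{ABJ}. We borrow two ideas from this literature. The first is that the status of a \emph{totally disguised} item cannot be read from the outcomes, which Aldridge~\cite{linear} used to prove an impossibility result. Our Lemma~\ref{lem:unique} combines this observation with the reasoning behind DD. The second is to handle several decoders through one shared property, as with Property~P in~\cite{optimal}.

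\subsubsection{Uncertain measurement matrices}
Cheraghchi \emph{et al.}~\cite{CHKV} study decoding when ones of the matrix randomly turn into zeros. Banerjee \emph{et al.}~\cite{BSSR} correct errors in a pooling matrix from real-valued measurements. For MCGT itself, we know of no proofs other than those in~\cite{TB}. The model and the recovery method come from that paper. So does the pair count that opens our proof of Theorem~\ref{thm:rows} (compare~\cite[Lemmas 5 and 8]{TB}), which we derive again. No result of~\cite{TB} is assumed.

\subsection{Notation}
\label{sec:notation}

We write $[n]=\{1,\dots,n\}$. An entry of $\mG$ is a known zero with probability $a$, and it is either a known zero or erased with probability $b$. Thus $0<a<b<1$. Set
\[
\Upsilon(u):=a^{2(d-u)}(b^u-a^u).
\]

A \emph{decoder} maps a design and its outcomes to a set of items, possibly using randomness. As in~\cite{ABJ}, it is not told the number of defectives. In the recovery step that number counts erased ones and is not observed. A \emph{guarantee} $\Theta(n_0,t_0,d_0,p_0)\in[0,1]$ is a lower bound on the probability of returning the defective set, when that set is a uniform $d_0$-subset of $n_0$ items and the $t_0\times n_0$ design has independent Bernoulli$(p_0)$ entries. We abbreviate $\bar\Theta(n,t,d,p)$ to $\bar\Theta$. A set of items is \emph{satisfying} if it would produce the observed outcomes.

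\subsection{Contributions}

\begin{enumerate}
\item Theorem~\ref{thm:rows} proves all of~\cite[Theorem 4]{TB}. The closed form follows from convexity of $\Upsilon$ and the mean overlap of two samples. The resulting estimate is sharper than~\eqref{eq:TBrows} and does not need $n>(d+1)^2$.
\item Theorem~\ref{thm:succ} proves~\eqref{eq:TBsucc} with $\theta$ replaced by an explicit positive number. It applies to every $\cB$ and to every $\cA$ that returns the satisfying set whenever that set is unique. For the four standard decoders and $d\ge3$, it is strictly stronger than~\eqref{eq:TBsucc}.
\item We do not prove~\eqref{eq:TBsucc} in its printed generality, because it is false. Theorem~\ref{thm:status} shows that it holds for all deterministic $\cA$ precisely when $d\ge3$, and that it fails for every $d$ if $\cA$ may be randomized.
\end{enumerate}

\section{Information in the outcome matrix}

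In this section, we recall the recovery method and determine when the observations identify $\mM$.

\subsection{Construction}
\label{sec:construction}

\begin{definition}[Informative sample~\cite{TB}]
A sample $\cS$ is informative for row $i$ if the entries of $\mG$ in row $i$ and columns $\cS$ include an erasure and no known one. Its \emph{test} is the set of those erased entries.
\end{definition}

Row $i$ defines a group testing problem $\cQ_i$ whose items are its erased entries. If $\cS_k$ is informative, the $k$th test of $\cQ_i$ is the test of $\cS_k$, with outcome $y_{ik}$. Otherwise the $k$th test is empty, with outcome $0$. In the latter case $y_{ik}$ is determined by the known entries. Hence the satisfying sets of $\cQ_i$ correspond exactly to the ways of filling row $i$ consistently with $\mY$.

The rows of $\Gamma$ are the distinct nonempty tests of $\cQ_1,\dots,\cQ_t$. The recovered matrix $\hM$ is obtained by running $\cA$ on each $\cQ_i$, setting the returned entries to $1$ and the other erased entries to $0$.

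In one \emph{round}, we draw an MCGT instance and an independent uniform set of $d$ defectives. We give $\cB$ the matrix $\hM$ and the outcomes of the defectives under $\mM$. The round succeeds if $\cB$ returns the defective set. The proof in~\cite{TB} multiplies failure probabilities across rounds, so we let $\Pr(\suc)$ be the probability that at least one of $\hat r$ independent rounds succeeds. Remark~\ref{rem:pool} treats rounds that share one matrix.

\subsection{Uniqueness of the completion}

\begin{definition}[Disguised entry]
A sample $\cS$ \emph{isolates} the entry $(i,j)$ if $j\in\cS$ and $m_{i\ell}=0$ for all $\ell\in\cS\setminus\{j\}$. An entry is \emph{disguised} if no sample isolates it.
\end{definition}

Whether an entry is disguised depends on $\mM$ and $\mX$, and not on the erasures.

\begin{lemma}
\label{lem:unique}
The matrix $\mM$ is the only completion of $\mG$ consistent with $\mX$ and $\mY$ if and only if no disguised entry is erased.
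\end{lemma}

\begin{proof}
Flipping a disguised entry leaves $\mY$ unchanged, so the condition is necessary. Conversely, suppose that every erased entry is isolated by some sample, and let $\mM'$ be a consistent completion. A sample isolating an erased zero has outcome $0$ in that row, so the entry is also zero in $\mM'$. Thus $\mM'\le\mM$ entrywise. A sample isolating an erased one has outcome $1$ in that row, and $\mM'$ vanishes on the rest of the sample there because $\mM'\le\mM$. So the entry is also one in $\mM'$.
\end{proof}

\section{On the number of rows in converted missing matrices}

We count the informative samples and subtract the pairs that give the same test. The first display below is the general inequality of~\cite[Theorem 4]{TB}.

\begin{theorem}
\label{thm:rows}
We have
\begin{equation}
s\Upsilon(d)\left[1-\frac{s-1}{2}\,\Omega\right]\le\frac{\bbE[h]}{t}\le s\Upsilon(d),
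\qquad
\Omega:=\frac{\sum_{u=0}^{d-1}\binom du\binom{n-d}{d-u}\Upsilon(u)}{\sum_{u=0}^{d-1}\binom du\binom{n-d}{d-u}\Upsilon(d)}.
\label{eq:rows}
\end{equation}
Moreover, $\Omega=0$ if $d=1$, and for all $n>d\ge2$,
\begin{equation}
\Omega\le\frac{d^2}{(d-1)n}\cdot\frac{a^2}{b}.
\label{eq:omega}
\end{equation}
In particular, \eqref{eq:TBrows} holds whenever $n>(d+1)^2$.
\end{theorem}

\begin{proof}
Different rows have disjoint sets of erased entries. Hence $\bbE[h]/t=\bbE[\omega]$, where $\omega$ is the number of distinct nonempty tests from one row. For that row, let $U$ count the informative samples, and let $C$ count the unordered pairs of them that have the same test. A test occurring $k\ge1$ times satisfies $k-\binom k2\le1\le k$, so
\[
U-C\le\omega\le U.
\]
A sample is informative with probability $b^d-a^d=\Upsilon(d)$. Two samples with overlap $u$ are counted by $C$ exactly when their symmetric difference consists of known zeros and their intersection contains an erasure and no known one. This has probability $\Upsilon(u)$. Let $I$ be the overlap of two distinct uniform $d$-sets. Its law on $\{0,\dots,d-1\}$ is proportional to $\binom du\binom{n-d}{d-u}$. Therefore
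\[
\bbE[U]=s\Upsilon(d),\qquad \bbE[C]=\binom s2\bbE[\Upsilon(I)]=\binom s2\Omega\,\Upsilon(d),
\]
which proves~\eqref{eq:rows}. If $d=1$, then $\Omega=0$ because $\Upsilon(0)=0$.

Let $d\ge2$. For real $u\ge0$, the function $\Upsilon(u)=a^{2d-u}\bigl((b/a)^u-1\bigr)$ is a product of two nonnegative increasing convex functions. It is therefore convex, and lies below its chord on $[0,d-1]$:
\[
\bbE[\Upsilon(I)]\le\frac{\bbE[I]}{d-1}\,\Upsilon(d-1).
\]
Two independent uniform $d$-sets have mean overlap $d^2/n$. Requiring them to differ removes only the largest possible overlap, so $\bbE[I]\le d^2/n$. Also,
\[
\Upsilon(d-1)=\frac{a^2}{b}\bigl(b^d-ba^{d-1}\bigr)\le\frac{a^2}{b}\,\Upsilon(d).
\]
This proves~\eqref{eq:omega}. Finally, $d^3\le(d-1)(d+1)^2$ for $d\ge2$. Thus $n>(d+1)^2$ gives $\Omega\le a^2/(db)\le a^2/\bigl(d(b-a^2)\bigr)$, and~\eqref{eq:TBrows} follows.
\end{proof}

\begin{remark}
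The simulations in~\cite{TB} use $n=500$, $d=s=10$ and $p=q=0.1$. For these values the lower bound in~\eqref{eq:TBrows} is negative, whereas~\eqref{eq:omega} gives $0.92\,ts\Upsilon(d)\le\bbE[h]\le ts\Upsilon(d)$.
\end{remark}

\section{Bounds for the success probability}

We first derive a general bound from Lemma~\ref{lem:unique}. We then compare it with~\eqref{eq:TBsucc} and apply it to the standard decoders. All proofs in this section also work for samples drawn with replacement.

\subsection{General bound}

\begin{definition}[Faithful decoder]
A decoder is faithful if it returns the satisfying set whenever there is only one.
\end{definition}

Section~\ref{sec:inst} shows that the standard decoders are faithful and that any decoder can be made faithful.

\begin{theorem}
\label{thm:succ}
Let $\cA$ be faithful, and let $\cB$ be any decoder with guarantee $\bar\Theta>0$. For $Z\sim\mathrm{Bin}(n-1,1-p)$, put
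\[
\mu_s:=\bbE\left[\left(1-\frac1N\binom{Z}{d-1}\right)^{s}\right],
\qquad
\theta_*:=(1-q)^{n\mu_s/\bar\Theta}.
\]
Then $\Pr(\hM=\mM)\ge(1-q)^{tn\mu_s}$, and
\begin{equation}
\Pr(\suc)\ge1-\bigl(1-\theta_*^{\,t}\,\bar\Theta\bigr)^{\hat r}.
\label{eq:succ}
\end{equation}
\end{theorem}

\begin{proof}
Let $W$ be the number of disguised entries. If $Z$ of the other entries in its row are zero, a given entry is isolated by exactly $\binom Z{d-1}$ of the $N$ possible samples. All $s$ samples miss these with probability at most $\bigl(1-\binom Z{d-1}/N\bigr)^s$. Hence $\bbE[W]\le tn\mu_s$.

Given $\mM$ and $\mX$, no disguised entry is erased with probability $(1-q)^W$. In that case $\hM=\mM$, by Lemma~\ref{lem:unique} and faithfulness. Let $F$ be an event of probability $\beta>0$ determined by $\mM$, the defective set and the random choices of $\cB$. The erasures are independent of these and of $\mX$, so Jensen's inequality gives
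\[
\Pr(F,\ \hM=\mM)\ge\beta\,\bbE\bigl[(1-q)^W\mid F\bigr]
\ge\beta\,(1-q)^{\bbE[W\mid F]}
\ge\beta\,(1-q)^{tn\mu_s/\beta}.
\]
Taking $F$ to be the whole space proves the first claim. Now let $F$ be the event that $\cB$ succeeds when given the true matrix $\mM$. Then $\beta\ge\bar\Theta$, and the last expression increases with $\beta$. Thus each round succeeds with probability at least $\theta_*^{\,t}\bar\Theta$, which gives~\eqref{eq:succ}.
\end{proof}

Since $\theta_*>0$, the bound tends to $1$ as $\hat r\to\infty$. It is at least $1-\varepsilon$ once $\hat r\ge\ln(1/\varepsilon)/(\theta_*^{\,t}\bar\Theta)$.

\begin{remark}
\label{rem:pool}
Suppose instead that $\mM$ and $\mG$ stay fixed, and that $\hat r$ independent batches of $s$ samples are pooled before a single decoding. The same proof gives success probability at least $\bar\Theta\,(1-q)^{tn\mu_{\hat rs}/\bar\Theta}$.
\end{remark}

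\subsection{The bound of Tran and Bui}

\begin{theorem}
\label{thm:status}
Let $\theta$ be as in~\eqref{eq:TBsucc}.
\begin{enumerate}
\item[(i)] If $d\ge3$, then $\theta\le1/(2^{d-1}-1)$. If in addition $\cA$ is deterministic, then $\theta=0$, so~\eqref{eq:TBsucc} holds with right-hand side zero.
\item[(ii)] For all $n>d\ge1$, $t\ge d$, $s$, $p$ and $\hat r$, there are decoders $\cA,\cB$ with valid guarantees for which~\eqref{eq:TBsucc} fails when $q$ is close enough to $1$. For $d\le2$, both decoders can be deterministic.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
The set $\cK$ contains $(d-1,k,n-d+1)$ for $1\le k\le d-1$, and $\nu_{n-d+1}=\binom{d-2}{d-1}/N=0$. A Bernoulli$(0)$ design and its outcomes are all zero, so the output $L$ of $\cA$ is independent of the defective set. Therefore $\binom{d-1}{k}\theta\le\Pr(|L|=k)$. Summing over $k$ gives the first claim. If $L$ is deterministic, the right-hand side vanishes for $k=1$ or for $k=2$.
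\end{proof}

Part (ii) is proved in Appendix~\ref{app:counter}, which also gives a counterexample with $\cA=\cB=\mathrm{COMP}$. By part (i), Theorem~\ref{thm:succ} strictly improves~\eqref{eq:TBsucc} for every deterministic faithful $\cA$ when $d\ge3$. For a randomized faithful $\cA$ and $d\ge3$, it implies~\eqref{eq:TBsucc} as soon as $\theta_*\ge1/(2^{d-1}-1)$.

\begin{remark}
The argument for~\eqref{eq:TBsucc} in~\cite{TB} requires independence that the model does not provide. The proof of~\cite[Lemma 3]{TB} finds the distribution of a single entry of the design of $\cQ_i$. The entries are dependent in general, since no test contains more than $d$ items, so the guarantee $\Theta$ need not apply. In addition, all the problems $\cQ_i$ share $\mX$, and both recovery and decoding depend on $\mM$. Within a round, our proof avoids these dependencies by conditioning on $\mM$ and $\mX$ and revealing the erasures last.
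\end{remark}

\subsection{Instantiations}
\label{sec:inst}

\subsubsection{COMP, SCOMP and SSS}
COMP returns the set $P$ of items that lie in no negative test, which is the largest satisfying set. SCOMP adds items until it has a satisfying set, and SSS returns a smallest one~\cite{ABJ}. All three return satisfying sets, so they are faithful.

\subsubsection{DD}
DD returns each item that is the only member of $P$ in some positive test. If the satisfying set is unique, it equals $P$. For $j\in P$, the set $P\setminus\{j\}$ is then not satisfying, so some positive test meets $P$ only in $j$. Hence DD returns $P$ and is faithful.

\subsubsection{Other decoders}
Every satisfying set contains the output of DD and is contained in that of COMP. As both are faithful, the two outputs agree exactly when the satisfying set is unique. Any decoder therefore becomes faithful if we first run DD and COMP and return their output when they agree. This never spoils a correct answer.

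For all these decoders, Theorem~\ref{thm:succ} gives the following sample size. The proof is in Appendix~\ref{app:samples}, and the constant is not optimized.

\begin{corollary}
\label{cor:samples}
Let $n\to\infty$ with $q$ fixed, $t\le n$, $8\le d=o(n/\ln n)$ and $p=1/d$. If $\cA$ is faithful and $s\ge768\,(n/d)\ln n$, then $\Pr(\hM=\mM)\to1$, and a single round succeeds with probability at least $\bar\Theta-o(1)$.
\end{corollary}

\section{Conclusion}

The bound on the size of the converted missing matrix needs only the mean overlap of two samples. A bound on the success probability needs only the mean number of disguised entries. The first observation proves~\cite[Theorem 4]{TB} in a sharper form. The second gives a valid and positive replacement for~\cite[Theorem 6]{TB}. Some condition such as faithfulness is needed, since a guarantee on Bernoulli designs alone does not control a decoder on the converted problems.

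\appendices

\section{Proof of Theorem~\ref{thm:status}(ii)}
\label{app:counter}

\subsection{Every value of $d$}

Let $\cB$ be DD, and let $\bar\Theta$ be its exact success probability. With positive probability the first $d$ tests contain the $d$ defectives individually, in which case DD succeeds. So $\bar\Theta>0$.

Let $\cA$ return the empty set if its design has $n$ columns and a nonempty first test. Otherwise, let it return a uniformly random subset of the items. It succeeds whenever the first test is empty and its guess is right, so
\[
\Theta(n_0,t_0,d_0,p_0)=\left(\frac{1-p_0}{2}\right)^{n_0}
\]
is a valid guarantee. Since $\nu_\varphi\le d/n<1$, we have $\theta>0$. The right-hand side of~\eqref{eq:TBsucc} is thus a positive number that does not depend on $q$.

With probability $q^{tn}$, all of $\mM$ is erased. Then every $\cQ_i$ has design $\mX^{\top}$, so $\cA$ gives $\hM=0$. On this matrix DD returns the empty set and fails. By the union bound,
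\[
\Pr(\suc)\le\hat r\,(1-q^{tn}),
\]
which tends to $0$ as $q\to1$. This contradicts~\eqref{eq:TBsucc}. The example works whether or not the rounds share a matrix, and also if $\cK$ is enlarged to allow zero coordinates.

\subsection{Deterministic decoders for $d\le2$}

Replace the random guess above by the output of COMP, and let $\Theta$ be the exact success probability of this decoder. The upper bound on $\Pr(\suc)$ is unchanged, so it suffices to check that $\theta>0$. Every triple in $\cK$ has $\sigma\le n-1$, and on such designs $\cA$ is COMP. If $\sigma=1$, then $\bar\varphi=1$, and COMP is always right. If $\sigma\ge2$, then $n-\varphi-1\ge1\ge d-1$, so $0<\nu_\varphi<1$. With positive probability the first test then consists of exactly the nondefective items, and COMP is right. \qed

\subsection{An example with COMP alone}

Take $n=2$, $d=t=s=\hat r=1$ and $\cA=\cB=\mathrm{COMP}$, with exact success probabilities as guarantees. Then $\cK=\{(1,1,1)\}$, $\theta=1$ and $\bar\Theta=p(1-p)$. So~\eqref{eq:TBsucc} asserts that $\Pr(\suc)\ge p(1-p)$.

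COMP restores the sampled entry correctly, and sets the other entry to $1$ if it is erased. The round succeeds exactly when $\hM$ is $0$ at the defective item and $1$ at the other item. Splitting according to whether the sampled item is the defective one gives
\[
\Pr(\suc)=\tfrac12(1-p)\bigl(p+(1-p)q\bigr)+\tfrac12(1-p)(1-q)p
=p(1-p)-\tfrac12\,q(1-p)(2p-1).
\]
This violates~\eqref{eq:TBsucc} for every $p>1/2$ and every $q\in(0,1)$.

\section{Proof of Corollary~\ref{cor:samples}}
\label{app:samples}

Let $V=n-1-Z\sim\mathrm{Bin}(n-1,1/d)$. The Chernoff bound $\Pr(\mathrm{Bin}(n,p)\ge2np)\le e^{-np/3}$~\cite[Theorem 4.4]{MU} gives $\Pr(V\ge2n/d)\le e^{-n/(3d)}$. For large $n$ we have $d\le n/2$. If $V<2n/d$, then
\[
\frac1N\binom Z{d-1}=\frac dn\prod_{k=1}^{d-1}\left(1-\frac V{n-k}\right)
\ge\frac dn\left(1-\frac4d\right)^{d}\ge\frac d{256\,n},
\]
where the last step uses $d\ge8$. Hence
\[
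tn\mu_s\le n^2\left(e^{-n/(3d)}+e^{-sd/(256n)}\right)\le n^2e^{-n/(3d)}+\frac1n\longrightarrow0.
\]
Theorem~\ref{thm:succ} now gives $\Pr(\hM=\mM)\to1$. A round succeeds with probability at least $\bar\Theta-\Pr(\hM\ne\mM)$, which completes the proof. \qed

\begin{thebibliography}{9}

\bibitem{dorfman}
R.~Dorfman, ``The detection of defective members of large populations,'' \emph{Ann. Math. Statist.}, vol.~14, no.~4, pp.~436--440, 1943.

\bibitem{TB}
T.-K.~Tran and T.~V.~Bui, ``Matrix completion in group testing: Bounds and simulations,'' arXiv:2501.13780, 2025.

\bibitem{chan}
C.~L.~Chan, P.~H.~Che, S.~Jaggi, and V.~Saligrama, ``Non-adaptive probabilistic group testing with noisy measurements: Near-optimal bounds with efficient algorithms,'' in \emph{Proc. 49th Allerton Conf.}, 2011, pp.~1832--1839.

\bibitem{ABJ}
M.~Aldridge, L.~Baldassini, and O.~Johnson, ``Group testing algorithms: Bounds and simulations,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~6, pp.~3671--3687, 2014.

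\bibitem{linear}
M.~Aldridge, ``Individual testing is optimal for nonadaptive group testing in the linear regime,'' arXiv:1801.08590, 2018.

\bibitem{optimal}
M.~Aldridge, ``On the optimality of some group testing algorithms,'' arXiv:1705.02708, 2017.

\bibitem{CHKV}
M.~Cheraghchi, A.~Hormati, A.~Karbasi, and M.~Vetterli, ``Group testing with probabilistic tests: Theory, design and application,'' arXiv:1009.3186, 2010.

\bibitem{BSSR}
S.~Banerjee, R.~Srivastava, J.~Saunderson, and A.~Rajwade, ``Correction of pooling matrix mis-specifications in compressed sensing based group testing,'' arXiv:2601.13641, 2026.

\bibitem{MU}
M.~Mitzenmacher and E.~Upfal, \emph{Probability and Computing}. Cambridge University Press, 2005.

\end{thebibliography}

\end{document}
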